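# Weighted regret-based likelihood: how large must a representation be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern showed that three axioms characterize the regret-based likelihoods determined by weighted sets of probability measures on a finite state space. One axiom quantifies over covers of unbounded multiplicity, and the representation constructed in the proof uses infinitely many measures. We prove a version of the theorem in which both quantities are bounded, and show that the bounds are essentially optimal. With $N$ states, the number of measures needed in the worst case is $2^N-2^{N^{1/2+o(1)}}$, and the multiplicity needed in the axiom is $N^{(1/2+o(1))N}$. The lower bound on the number of measures holds even for lower probabilities. It follows that the maximum number of additive clauses needed by an XOS function on $N$ items is $(1-o(1))2^N$.

## 1 Introduction

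Halpern [2013] proposed a notion of likelihood for an agent whose uncertainty is described by a weighted set of probability measures, and characterized it by three axioms. His theorem says when such a description exists, but not how large it has to be. That question is the subject of this paper.

Consider an agent who knows only that the bias of a coin lies between $1/3$ and $2/3$. She considers infinitely many measures possible, but the two extreme ones determine all her likelihoods. With $N$ states, it is always enough to keep one extreme measure for each event. This looks wasteful: one measure can be extreme for $N$ events at once, and a count of parameters suggests that about $2^N/N$ measures might do. An easy example needs somewhat more. If the agent knows only that the state is drawn uniformly from some set of $\lfloor N/2\rfloor$ states, then each such set needs its own measure, which gives $\Theta(2^N/\sqrt N)$ measures. But this is still a vanishing fraction of the number of events.

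The question arises in other settings. After complementing events, regret-based likelihoods are the normalized *fractionally subadditive*, or *XOS*, functions. Their description as maxima of additive functions appears in [Feige 2009]. It goes back to work on balanced games [Bondareva 1963; Shapley 1967; Kalai and Zemel 1982]. Filmus, Kawase, Kobayashi, and Yamaguchi [2018] call the number of additive functions the *width*, and observe that it can be exponential and need not exceed $2^N$. The representation with one additive function per set is also used by Aharoni, Hoefer, and Talgam-Cohen [2025]. We know of no earlier determination of the worst-case width, even up to a constant factor.

We show that the largest number $W(N)$ of measures needed on $N$ states satisfies
$$2^N-2^{O(\sqrt{N\log N\log\log N})}\;\le\;W(N)\;\le\;2^N-2^{\sqrt N/2}.$$
Thus, a superpolynomial number of measures can always be saved, but there are likelihoods for which all but $2^{N^{1/2+o(1)}}$ events need a measure of their own.

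The lower bound is the main technical result. We put costs on a small family of sets, and value every set by its cheapest fractional partition into members of the family. The family is a variant of the one used by Adiprasito, Avvakumov, and Karasev [2022] to triangulate real projective space (see also [Frankl, Pach, and Pálvölgyi 2021]), and of the crumbling walls of Peleg and Wool [1997]. The costs use the sorting exchange of Sturmfels [1996] and the Monge exchange for transportation problems [Hoffman 1963]. The new step is to choose the costs so that no additive minorant is tight at two distinct nonempty sets outside the family.

We also determine how much of Halpern's covering axiom is needed. Halpern and Pucella [2002] showed that finitely many instances of the corresponding axiom for upper probability suffice, without giving a bound. Kroupa and Studený [2018] described the irredundant inequalities for totally balanced games. We show that multiplicities up to $N^{N/2}$ suffice, and deduce from a theorem of Alon and Vu [1997] that the exponent is optimal.

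Section 2 reviews Halpern's theorem. Section 3 states the new characterization and proves everything except the lower bound on $W(N)$, which occupies Sections 4 and 5. Section 6 concludes.

## 2 Weighted Regret-Based Likelihood: A Review

Throughout, $S$ is a set of $N\ge2$ states, $\overline E=S\setminus E$, and logarithms have base 2. A *weighted set* $\mathcal P^+$ assigns a weight $\alpha_{\Pr}\in[0,1]$ to each member of a set $\mathcal P$ of probability measures on $S$. Some weight must be 1. The set must also be *weakly closed*, that is, contain every limit of its pairs $(\Pr,\alpha_{\Pr})$ that has positive weight; for finite sets this is automatic. Its *regret-based likelihood* is
$$\mathcal P^+_{reg}(E)=\sup_{\Pr\in\mathcal P}\alpha_{\Pr}\Pr(\overline E).$$
If all weights are 1, this equals $1-\mathcal P_*(E)$, where $\mathcal P_*(E)=\inf_{\Pr\in\mathcal P}\Pr(E)$ is the lower probability of $E$.

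A function $f:2^S\to[0,1]$ is *representable* if $f=\mathcal P^+_{reg}$ for some $\mathcal P^+$. Its *width* is the least possible size of $\mathcal P$. A list of sets, with repetitions allowed, is an *$n$-cover* of $A$ if each element of $A$ lies in at least $n$ of them. Halpern's axioms are as follows.

**REG1.** $f(S)=0$.

**REG2.** $f(\emptyset)=1$.

**REG3.** If $\overline{E_1},\dots,\overline{E_m}$ is an $n$-cover of $\overline E$, then $nf(E)\le\sum_i f(E_i)$.

**Theorem 2.1** [Halpern 2013]**:** *A function $f:2^S\to[0,1]$ is representable iff it satisfies REG1, REG2, and REG3.*

It is convenient to remove the complements by writing $g(A)=f(\overline A)$. For $x\in\mathbb R^S$, let $x(A)=\sum_{e\in A}x_e$, and let
$$P(g)=\{x\in\mathbb R^S: x(A)\le g(A)\text{ for all }A\subseteq S\}.$$
A vector $x\in P(g)$ *attains* $A$ if $x(A)=g(A)$. Two sets are *compatible* if one vector in $P(g)$ attains both.

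**Lemma 2.2:** *Suppose that $g$ is monotone, $g(\emptyset)=0$, and $g(S)=1$. Then $f$ is representable iff every set is attained. In that case, its width is the least number of vectors in $P(g)$ that together attain all sets.*

**Proof:** If $f=\mathcal P^+_{reg}$, the vectors $\alpha_{\Pr}\Pr$ lie in the compact set $P(g)\cap\mathbb R_{\ge0}^S$. So every set is attained, and is attained by one of these vectors if $\mathcal P$ is finite.

Conversely, take finitely many vectors that attain all sets. Since $g$ is monotone, the positive part of a vector in $P(g)$ is in $P(g)$, and it attains every set that the vector attains. We may therefore assume that the vectors are nonnegative. Discard the zero vector and any vector that is a smaller multiple of another, and write the rest as $\alpha\Pr$. A vector that attains $S$ has $\alpha=1$. ∎

## 3 Characterizing Weighted Regret-Based Likelihood with Bounds

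We can now state the strengthened representation theorem, followed by its optimality.

**Theorem 3.1:** *For $f:2^S\to[0,1]$, the following are equivalent.*

*(a) $f$ is representable.*

*(b) $f$ satisfies REG1, REG2, and the instances of REG3 with $n\le N^{N/2}$.*

*(c) $f=\mathcal P^+_{reg}$ for a weighted set of at most $2^N-2^{\sqrt N/2}$ measures.*

**Theorem 3.2:** *The following hold as $N\to\infty$.*

*(a) There is a representable function of width at least $2^N-2^{O(\sqrt{N\log N\log\log N})}$. It can be taken to have the form $1-\mathcal P_*$.*

*(b) There is a function that satisfies REG1, REG2, and all instances of REG3 with $n\le N^{(1/2-o(1))N}$, but is not representable.*

The saving in Theorem 3.1(c) comes from the fact that large compatible sets can be found everywhere.

**Lemma 3.3:** *Suppose that $f$ is representable and $k\ge1$. Every $T\subseteq S$ with $|T|=2k^2+1$ has two distinct compatible subsets, each of size greater than $k$.*

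**Proof:** Suppose not, and call a subset of $T$ *large* if its size exceeds $k$. Let $P\subseteq\mathbb R^T$ be defined by $x(A)\le g(A)$ for all $A\subseteq T$. Let $Q\supseteq P$ be defined by those of these inequalities for which $A$ is not large. A vector in $P$, extended by zeros, lies in $P(g)$, so it attains at most one large set.

For large $A$, the set $F_A=\{x\in P:x(A)=g(A)\}$ is a nonempty closed subset of the convex set $F'_A=\{x\in Q:x(A)=g(A)\}$. It is also relatively open, since the inequalities for all other large sets are strict on $F_A$. Hence $F_A=F'_A$.

It follows that no $x\in Q$ satisfies both $x(A)\ge g(A)$ and $x(B)\ge g(B)$ for distinct large sets $A$ and $B$. Otherwise, the segment from $x$ to a point of $F_B$ would contain a point $z$ with $z(A)=g(A)$ and $z(B)\ge g(B)$. Then $z\in F_A\subseteq P$, and $z$ would attain both sets.

Now let $x$ maximize $x(T)$ over $Q$. By linear programming duality, $1_T=\sum_{C\in\mathcal F}\lambda_C1_C$, where each $C\in\mathcal F$ satisfies $\lambda_C>0$, $1\le|C|\le k$, and $x(C)=g(C)$. Take a maximal collection $C_1,\dots,C_q$ of disjoint members of $\mathcal F$, with union $U$. Every member of $\mathcal F$ meets $U$, so
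$$|T|=\sum_C\lambda_C|C|\le k\sum_C\lambda_C|C\cap U|=k|U|.$$
Thus $|U|>2k$, and both $U$ and $U\setminus C_1$ are large. Since $g$ is subadditive, $x$ is at least $g$ on both of these sets, a contradiction. ∎

**Proof of Theorem 3.1:** Clearly (c) implies (a), and (a) implies (b) by Theorem 2.1.

Assume (b). The instances with $n=1$ show that $g$ is monotone. For $A\ne\emptyset$, minimize $\sum_B\lambda_Bg(B)$ subject to $\lambda\ge0$ and $\sum_B\lambda_B1_B\ge1_A$. A basic optimal solution has a common denominator $n$ that is the absolute determinant of a 0–1 matrix of order at most $N$. By Hadamard's inequality, $n\le N^{N/2}$. So (b) shows that the minimum is at least $g(A)$, and an optimal dual solution attains $A$. Lemma 2.2 now gives (a).

Finally, assume (a). A vertex of $P(g)$ attains at least $N$ nonempty sets, so the width is at most $2^N-N$. This gives (c) for $N<36$.

For $N\ge36$, take a maximal matching in the graph that joins distinct compatible nonempty sets. If it has $q$ edges, the width is at most $2^N-1-q$. Let $k=\lceil\sqrt N/3\rceil-1$ and $h=2k^2+1\le N/4$. By Lemma 3.3 and maximality, every set of size $h$ contains a matched set of size greater than $k$. A random set of size $h$ contains a given set of size greater than $k$ with probability at most $(h/N)^{k+1}$. Hence $2q\ge4^{\sqrt N/3}$, so $q\ge2^{\sqrt N/2}$. ∎

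**Proof of Theorem 3.2(b):** Alon and Vu [1997] proved that the largest absolute value of an entry in the inverse of an invertible $r\times r$ 0–1 matrix is $r^{(1/2+o(1))r}$. Let $r=N-2$, let $v_1,\dots,v_r$ be the columns of an extremal matrix, and let $v_0$ be a suitable unit vector. Up to scaling, these vectors have a unique linear dependency $\sum_i z_iv_i=0$, where $z_0=-1$ and $Q=\max_i|z_i|=N^{(1/2+o(1))N}$.

Let $S=\{1,\dots,r\}\cup\{\circ,*\}$ and $U=S\setminus\{*\}$. Let $H_i=\operatorname{supp}(v_i)\cup\{*\}$ if $z_i\ge0$, and $H_i=S\setminus\operatorname{supp}(v_i)$ otherwise. Let $\mathcal H=\{U,H_0,\dots,H_r\}$.

Comparing each coordinate with $\circ$ shows that $\sum_i y_i1_{H_i}$ is constant on $U$ iff $y$ is proportional to $(|z_i|)_i$. Consequently, some list of members of $\mathcal H$ covers every state exactly $n$ times for some $n\geq1$, and every such list has $n\ge Q$.

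Moreover, if $1_A$ is a nonnegative combination of the indicators of members of $\mathcal H$, then $A\in\mathcal H\cup\{\emptyset,S\}$. This is clear if $*\notin A$. If $*\in A$ and $U$ is used, then $A=S$. Otherwise $1_A$ is a convex combination of the $1_{H_i}$, so it is one of them.

Give the members of $\mathcal H$ cost 0 and all other nonempty sets cost 1. Let $\phi(A)$ be the least cost of a nonnegative combination equal to $1_A$. Then $\phi$ vanishes exactly on $\mathcal H\cup\{\emptyset,S\}$. By duality, $\phi$ is a maximum of finitely many additive functions. So for large $M$, the function $g_0(A)=\phi(A)+M|A|$ is strictly increasing and satisfies all covering inequalities. Obtain $g$ by decreasing $g_0(S)$ by a small $\eta>0$.

The exact cover of $S$ by $\mathcal H$ violates its covering inequality for $g$. The inequalities for covers of $A\ne S$ still hold, since each copy of $S$ can be replaced by $A$. Now consider an $n$-cover of $S$ with $1\le n<Q$. After cancelling copies of $S$, we may assume that it consists of nonempty proper subsets. It either covers some state more than $n$ times or uses a set outside $\mathcal H$. Its inequality for $g_0$ therefore has slack bounded below by a positive number that does not depend on the cover, so it holds for $g$ if $\eta$ is small. The function $f(E)=g(\overline E)/g(S)$ is as required. ∎

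## 4 Constructing a Likelihood That Needs Many Measures

Let $N$ be large. Partition $S$ into *rows* $R_1,\dots,R_m$ of size at most $s$, where
$$s=\lceil\sqrt{N\log N\log\log N}\rceil,\qquad m=\lceil N/s\rceil.$$
The construction uses two auxiliary families. The first is classical; see [Spencer 1971].

**Lemma 4.1:** *There are $d=O(\log\log m)$ linear orders on $\{1,\dots,m\}$ such that, whenever $i',i''\ne i$, both $i'$ and $i''$ precede $i$ in one of the orders.*

**Proof:** Label the indices by binary strings of length $h=\lceil\log m\rceil$. A mask in $\{0,1\}^h$ defines an order: add the mask modulo 2 and compare lexicographically. Requiring $i'$ and $i''$ to precede $i$ prescribes at most two positions of the mask, consistently. So it suffices that all four patterns occur in any two positions. Take the two constant masks and, for each $j$, the mask that records the $j$th binary digit of the position, together with its complement. ∎

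Let $\epsilon=1/200$, and write $\|z\|$ for the distance from $z$ to the nearest integer.

**Lemma 4.2:** *There is a prime $L=O(d)$, with $L>100$ and $K=L-d-2\ge0.9L$, and a family $\mathcal T$ of disjoint three-element subsets of $\{1,\dots,K-1\}$ with the following property. For all integers $a,b,u_0$, there is a set $T$ such that $T-1,\,T,\,T+1\in\mathcal T$ and*
$$\|(u-u_0)a/L\|\le\epsilon,\qquad\|(u-u_0)b/L\|\le\epsilon\qquad\text{for all }u\in T.$$

**Proof:** Choose a prime $L$ between $M(d+5)$ and $2M(d+5)$, where $M$ is a large absolute constant. By the pigeonhole principle, the set $G$ of $u\in\{1,\dots,L\}$ that satisfy both inequalities has at least $\epsilon^2L$ elements. There are at most $L^3$ such sets $G$.

Let $q=\lfloor\epsilon^2L/60\rfloor$. Choose $3q$ numbers successively, each uniformly among the elements of $\{2,\dots,K-2\}$ at distance at least 3 from all earlier choices. At most $d+5+15q\le\epsilon^2L/2$ elements of $\{1,\dots,L\}$ are ever unavailable. So each choice lies in a given $G$ with conditional probability at least $\epsilon^2/2$.

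Group successive choices into $q$ triples. The probability that some $G$ contains none of the triples is at most $L^3(1-\epsilon^6/8)^q<1$. Fix a successful choice, and let $\mathcal T$ consist of the triples and their translates by $\pm1$. ∎

The *origin* of a nonempty set is the index of the first row that it meets. A *tile* is a nonempty set with at most $L$ elements in each row after its origin. The number of tiles is at most
$$m2^s(s+1)^{Lm}=2^{O(s)}.\tag{1}$$
A *tiling* of a vector $y$ assigns a *mass* $\nu(C)\ge0$ to each tile $C$ so that $\sum_C\nu(C)1_C=y$. A tile *occurs* in $\nu$ if its mass is positive, and $|\nu|$ denotes the total mass. If $A\ne\emptyset$, every tiling of $1_A$ has total mass at least 1, with equality only if it consists of the single tile $A$. Given a cost $c(C)$ for each tile, $\nu$ is *optimal* if it minimizes $\sum_C\nu(C)c(C)$ among the tilings of the same vector.

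**Proposition 4.3:** *There is a cost function for which each $1_A$ has a unique optimal tiling $\nu_A$, and $\nu_A+\nu_B$ is not optimal whenever $A\ne B$ and $|\nu_A|,|\nu_B|>1$.*

**Proof of Theorem 3.2(a), given Proposition 4.3:** Let $g_0(A)$ be the cost of $\nu_A$. For each $A\ne S$, duality gives a vector $x^A$ with $x^A(A)=g_0(A)$ and $x^A(C)\le c(C)$ for every tile $C$. It follows that $x^A(B)\le g_0(B)$ for all $B$. By decreasing a coordinate outside $A$, we can arrange that all the $x^A$ have the same sum.

Add a large constant $M$ to every coordinate and divide by the resulting common sum $Z$. This gives a set $\mathcal P$ of probability measures. For $f=1-\mathcal P_*$, we have
$$g(A)=(g_0(A)+M|A|)/Z\qquad\text{for all }A\ne S.$$

Suppose that $x\in P(g)$ attains distinct nonempty proper subsets $A$ and $B$, neither of which is a tile. The vector $z=Zx-M1_S$ satisfies $z(C)\le g_0(C)\le c(C)$ for every tile $C$, and $z(A)+z(B)$ is the cost of $\nu_A+\nu_B$. So $\nu_A+\nu_B$ is optimal, contradicting Proposition 4.3. By Lemma 2.2 and (1), the width of $f$ is at least $2^N-2-2^{O(s)}$. ∎

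We prove Proposition 4.3 by adding one row at a time, starting from the empty state space. Let $S'$ be the union of the rows added so far, and let $c'$ be the cost already constructed on its tiles, which we call *old*. Identify the next row $R$ with a subset of $\{1,\dots,s\}$.

A tile of $S'\cup R$ is either *new*, meaning that it is contained in $R$, or *extended*, meaning that it has the form $C\cup D$, where $C$ is old, $D\subseteq R$, and $|D|\le L$. In the latter case, the tile lies *over* $C$. Its *entries* $D_1\le\dots\le D_L$ are the elements of $D$ in increasing order, padded with copies of the *dummy* $s+1$.

We use $L$ linear orders $<_1,\dots,<_L$ on the old tiles. Each compares origins first. Fix an arbitrary order $\lhd$ for breaking ties.

- The first $K$ orders are the same order $<$, which uses increasing origins and then $\lhd$.
- The order $<_{K+1}$ uses decreasing origins and then $\lhd$.
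- The order $<_{K+2}$ is the reverse of $<$.
- The last $d$ orders use the orders of Lemma 4.1 and then $\lhd$.

Let $\rho_u(C)$ be the rank of $C$ in $<_u$. We minimize the following costs lexicographically. Except in C2, the formula gives the cost of an extended tile $C\cup D$, and new tiles cost 0. The sums in C5 and C6 range over the triples $\{u_1<u_2<u_3\}\in\mathcal T$.

**C1.** $c'(C)$.

**C2.** 1 for a new tile, and 0 for an extended tile.

**C3.** $-\sum_u uD_u$.

**C4.** The $L$ costs $-\rho_u(C)D_u$, for $u=1,\dots,L$ in turn.

**C5.** $\sum D_{u_1}D_{u_2}$.

**C6.** $\sum(D_{u_1}+D_{u_2})D_{u_3}$.

These can be combined into one real cost. For each support of a tiling that is not lexicographically optimal, fix an improving direction; it is available at every tiling with that support. There are finitely many supports, so weighting the costs by successive powers of a small positive number makes all these directions strictly improving. Let $c$ be a sufficiently small generic perturbation of the result. Every $c$-optimal tiling is then lexicographically optimal, and the indicators of the tiles that occur in it are linearly independent. In particular, optimal tilings are unique.

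**Lemma 4.4:** *Suppose that extended tiles $C\cup D$ and $C'\cup D'$ occur in an optimal tiling.*

*(a) $D_u\le D'_{u+1}$ for all $u<L$.*

*(b) If $C<_uC'$ and $D_u>D'_u$, then $u>1$ and $D_{u-1}=D'_u$.*

*(c) If $C<C'$, then $D_u\le D'_u$ for all $u\le K$.*

**Proof:** In each exchange, we replace a small common mass of the two tiles by two other tiles with the same sum.

For (a), sort the $2L$ entries and give them alternately to $C$ and $C'$. Each element of $R$ appears at most twice, so the results are tiles. This preserves C1 and C2, and strictly decreases C3 if (a) fails.

For (b), exchange the entries in positions $u,\dots,L$. By (a), the results are tiles unless $u>1$ and $D_{u-1}=D'_u$. The exchange strictly decreases the $u$th cost in C4 and preserves all earlier costs.

For (c), take the least $u$ with $D_u>D'_u$. Then (b) gives $D_{u-1}=D'_u>D'_{u-1}$, a contradiction. ∎

The *projection* of a tiling gives each old tile the total mass of the tiles over it. For $A\subseteq S'\cup R$, write
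$$A'=A\cap S',\qquad A_R=A\cap R,\qquad a=|A_R|,\qquad t_A=|\nu_{A'}|.$$
We use the same notation for $B$, with $b=|B_R|$. Call $A$ *active* if $a>Lt_A$, that is, if the extended tiles do not have room for all of $A_R$. Let $\mu_A=Lt_A/a$ if $A$ is active, and $\mu_A=1$ otherwise.

**Lemma 4.5:**

*(a) The projection of an optimal tiling is optimal. In particular, $\nu_A$ projects to $\nu_{A'}$.*

*(b) If $A$ is active, the only new tile in $\nu_A$ is $A_R$, with mass $1-\mu_A$. Otherwise no new tile occurs. If $a\ge Lt_A$, there are no dummy entries.*

*(c) If $\nu_A+\nu_B$ is optimal, $t_A,t_B\ge1$, and $B$ is active, then $A_R\subseteq B_R$ and $a\ge Lt_A$.*

**Proof:** Part (a) follows from C1, since any old tiling can be completed by singletons of $R$.

For the other parts, we use the following observation. Let $\nu'$ be an old tiling of mass $t$, let $y\in\mathbb R^R_{\ge0}$, and let $\lambda\ge0$. Suppose that the numbers $z_e=(y_e-\lambda)_+$ satisfy $z_e\le t$ and $\sum_e z_e\le Lt$. Then some tiling has projection $\nu'$, equals $y$ on $R$, and gives the new tiles total mass at most $\lambda$. Indeed, if $t>0$, then $z/t$ is a convex combination of indicators of sets of size at most $L$, and these sets can be attached to the old tiles. If $t=0$, then $z=0$. The remainder $\min(y,\lambda)$ is tiled by its level sets.

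For (b), the observation shows that new mass $1-\mu_A$ suffices. Conversely, new mass $\lambda$ must satisfy $a\le Lt_A+\lambda a$. Equality requires every new tile to be $A_R$ and every extended tile to have $L$ elements in $R$.

For (c), let $y=1_{A_R}+1_{B_R}$, $t=t_A+t_B\ge2$, and $\lambda=2-\mu_A-\mu_B>0$. Then
$$\sum_e(y_e-\lambda)_+\le\mu_Aa+\mu_Bb\le Lt.$$
The first inequality is strict if $A_R\not\subseteq B_R$, and the second is strict if $a<Lt_A$. In either case, the observation would allow us to decrease $\lambda$, contradicting C2. ∎

**Lemma 4.6:** *Suppose that $|\nu_A|>1$.*

*(a) The masses of any two distinct tiles sum to at most 1.*

*(b) Every tile has mass less than 1 and at most $|\nu_A|-1$.*

*(c) The tiles with the least origin that occurs in $\nu_A$ have total mass 1, and each has mass at most $1/2$. The tiles with any other given origin have total mass less than 1.*

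**Proof:** Any two tiles that occur in $\nu_A$ intersect, whatever $|\nu_A|$ is. For extended tiles, this follows by induction from their projections. A new tile meets every extended tile by Lemma 4.5(b). This proves (a) and the first assertion of (b).

By linear independence, a tile that occurs is a proper subset of $A$. An element of $A$ outside it is covered by other tiles of total mass 1. This proves the rest of (b).

The assertions about total mass in (c) follow by induction from Lemma 4.5. If $t_A>1$, the bound $1/2$ is inherited from the projection. Otherwise $t_A=1$, and the new tile has mass $\lambda=|\nu_A|-1$. By (a) and (b), an extended tile then has mass at most $\min(1-\lambda,\lambda)$. ∎

## 5 Separating Events

We now complete the inductive step of Proposition 4.3. Throughout this section, suppose for a contradiction that $A\ne B$, that $|\nu_A|,|\nu_B|>1$, and that $\nu_A+\nu_B$ is optimal. By Lemma 4.5(b), $t_A,t_B\ge1$.

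It helps to picture $\nu_A$ on the interval $[0,Lt_A]$, which we call the *layout* of $A$.

- The $p$th element of $A_R$ occupies $[(p-1)\mu_A,p\mu_A]$. The dummy occupies any remainder.
- *Slot* $u$ is the interval $[(u-1)t_A,ut_A]$.
- Each slot is divided into closed *cells*, one of length $\nu_{A'}(C)$ for each old tile $C$, arranged in the order $<$. A cell may have length zero.

By Lemma 4.4(a), the mass of the tiles whose $u$th entry is $e$ equals the length that $e$ occupies in slot $u$. For $u\le K$, Lemma 4.4(c) gives more: the mass of such tiles over $C$ equals the length that $e$ occupies in the cell of $C$ in slot $u$.

Since Lemma 4.4 applies to $\nu_A+\nu_B$, the two layouts are related as follows.

**Monotonicity.** *Within the first $K$ slots, an entry used in a cell of either layout is at most every entry used in a later cell of either layout.* Here cells are compared first by slot and then by their tiles under $<$.

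The costs C5 and C6 constrain the entries used in a single cell.

**Lemma 5.1:** *Suppose that $t_B>1$ and there are no dummy entries. Let $C\cup D$ and $C\cup D'$ be tiles, one occurring in $\nu_A$ and the other in $\nu_B$. For $\{u_1<u_2<u_3\}\in\mathcal T$, neither of the following can hold:*

*(a) $D_{u_1}<D'_{u_1}$ and $D_{u_2}<D'_{u_2}$;*

*(b) $D_{u_i}\le D'_{u_i}$ for $i=1,2,3$, with at least two of the inequalities strict.*

**Proof:** We first check that the entries in any one position $u<K$ can be exchanged. Suppose that $D_v=D'_{v+1}=e$ for some $v<K$. By monotonicity, every tile of $\nu_B$ over an old tile $X>C$ has $v$th entry $e$. Likewise, every tile of $\nu_B$ over $X<C$ has $(v+1)$st entry $e$. These tiles have total mass at least 1, by Lemma 4.6(b). A tile of $\nu_B$ over $C$ also contains $e$, which is impossible. Thus $D_v<D'_{v+1}$, and similarly $D'_v<D_{v+1}$, as required.

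Such an exchange preserves C1–C4. If (a) holds, exchanging position $u_1$ decreases C5. If (b) holds and (a) does not, exchanging position $u_3$ preserves C5 and decreases C6. ∎

If $t_A,t_B>1$, then Lemma 4.5(a) and the induction hypothesis give $A'=B'$. So, by symmetry, the next three lemmas cover all cases.

**Lemma 5.2:** *It is impossible that $A'=B'$, $t_A>1$, and neither set is active.*

**Proof:** In both layouts, elements have length 1. Let $p$ be the first index at which the increasing lists of $A_R$ and $B_R$, padded by dummies, differ. Call their $p$th terms $e$ and $e'$, and assume that $e<e'$. Then $e\notin B_R$. By Lemma 4.4(a), the interval $[p-1,p]$ cannot have a slot boundary in its interior, so it lies in a single slot $u$.

Lemma 4.4(b) forces the following greedy rule in every slot $v$. The elements are assigned in increasing order, each to the $<_v$-earliest old mass that is available. All mass not yet assigned in that slot is available, except that an element cannot use the mass that it received in slot $v-1$. The dummy gets whatever remains. Consequently, the distribution of the $j$th element among old tiles and slots depends only on $j$ and $\nu_{A'}$.

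Every old tile has mass less than 1. So there are old tiles $C<_uC'$ that both receive $e$ in slot $u$ under $\nu_A$. By the greedy rule, both receive $e'$ under $\nu_B$. Take a tile of $\nu_B$ over $C$ with $u$th entry $e'$, and a tile of $\nu_A$ over $C'$ with $u$th entry $e$. By Lemma 4.4(b), the former contains $e$, contradicting $e\notin B_R$. ∎

In the next case, the two layouts have the same cells but different element lengths. The triples in $\mathcal T$ are there to detect this difference.

**Lemma 5.3:** *It is impossible that $A'=B'$, $t_A>1$, and $B$ is active.*

**Proof:** Write $t=t_A$ and $\mu=\mu_B$. By Lemma 4.5(c), $A_R\subsetneq B_R$, the set $A$ is not active, and $a=Lt$. Thus $\mu=a/b<1$, and there are no dummy entries.

Extend the common cells periodically to the real line. By Lemma 4.6, each cell has length less than 1, and cells of different tiles have lengths summing to at most 1. Distinct cells of the same tile are at distance at least 1.

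The first $k$ elements of $B_R$ occupy $[0,k\mu]$ in the layout of $B$. Those that belong to $A_R$ occupy an interval $[0,p]$ in the layout of $A$. Call the integer $p$ the *partner* of $k\mu$. If $k\mu<(K-1)t$, then
$$k\mu\text{ and its partner lie in a common cell},\tag{2}$$
since a cell boundary strictly between them would violate monotonicity.

*Claim. If $\beta\in[0,Lt]$ is a multiple of $\mu$ and $\delta=\|\beta\|>10\epsilon$, then $\beta$ is within distance $\epsilon$ of a cell of length at least $2\delta-4\epsilon$.*

To prove the claim, let $\beta$ lie in slot $u_0$, let $p=\lfloor\beta\rfloor$, and set
$$J^-=[p+\epsilon,\beta-\epsilon],\qquad J^+=[\beta+\epsilon,p+1-\epsilon].$$
Both intervals have length at least $\delta-2\epsilon>8\epsilon$. Take the triple $T$ given by Lemma 4.2 for $a,b,u_0$, and let $\tau_u=(u-u_0)t$. Recall that $t=a/L$ and $t/\mu=b/L$. So for each $u\in T$, there is an integer $p_u$ within $\epsilon$ of $p+\tau_u$, and a multiple $\beta_u$ of $\mu$ within $\epsilon$ of $\beta+\tau_u$.

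By (2), the partner of $\beta_u$ is $p_u$ or $p_u+1$. Call $u$ *left* or *right* accordingly. Assume that at least two members of $T$ are left; the other case is symmetric. By (2) and periodicity, $J^-$ lies in a cell $I$, which belongs to an old tile $C$ and has some length $w$. The cells $I+\tau_u$, for $u\in T$, lie in the slots of $T$ or of $T-1$, so Lemma 5.1 applies to the corresponding three entries.

Suppose that $w<2\delta-4\epsilon$. Then $J^-$ fills more than half of $I$. For a left index $u$, the entries of $B$ on $J^-+\tau_u$ are smaller than the entry of $A$ there, by the definition of partner.

If all three indices are left, consider the first two. Two events of probability greater than $1/2$ must intersect. So some tile of $\nu_A$ over $C$ uses entries from $J^-+\tau_u$ for both of these indices, and the same is true for $\nu_B$. This contradicts Lemma 5.1(a).

If one index is right, then $J^+$ lies in a cell $I'$. We have $I'\ne I$, since $w<1-2\epsilon$. The two cells are less than 1 apart, so they belong to different tiles. Hence
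$$w\le1-|J^+|=|J^-|+4\epsilon,$$
and $J^-$ fills more than two thirds of $I$. Let $h_u$ be the element that occupies $[p_u,p_u+1]$ in the layout of $A$. Some tile of $\nu_A$ over $C$ has all three entries $h_u$. Since $h_u$ is also used in the later cell $I'+\tau_u$, every entry of $B$ in $I+\tau_u$ is at most $h_u$. Some tile of $\nu_B$ over $C$ has strictly smaller entries at both left indices. This contradicts Lemma 5.1(b), and proves the claim.

Modulo 1, the points $k\mu$, for $0\le k\le b$, form a nontrivial finite group. One of them therefore satisfies $\|k\mu\|\ge1/3$. By the claim, some old tile has mass $w_*>0.64$. Call its cells *heavy*. All other cells have length at most $1-w_*<0.36$. By Lemma 4.6(c), no heavy cell meets $(0,1)$. By the claim, every point $k\mu$ with $0\le k\le b$ and $\|k\mu\|\ge1/4$ is within $\epsilon$ of a heavy cell.

We now consider three ranges for $\mu$, using $\|k\mu\|=\|k(1-\mu)\|$ and $b(1-\mu)\ge1$.

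If $\mu\le3/4$, some multiple of $\mu$ lies in $[1/4,3/4]$. It is not within $\epsilon$ of a heavy cell, a contradiction.

If $3/4<\mu<0.94$, there are two consecutive values of $k$ with $k(1-\mu)\in[1/4,3/4]$. Since $\mu+2\epsilon<1$, the two points $k\mu$ are within $\epsilon$ of the same heavy cell. Thus $w_*\ge\mu-2\epsilon$. Now apply the claim to $\beta=\mu$. The resulting cell meets $(0,1)$, so it is not heavy. Therefore
$$2(1-\mu)-4\epsilon\le1-w_*\le1-\mu+2\epsilon.$$
This gives $1-\mu\le0.03$, a contradiction.

If $\mu\ge0.94$, there are three consecutive values of $k$ with $k(1-\mu)\in[0.4,0.6]$. The corresponding points $k\mu$ are at most $0.6Lt<(K-1)t$. By (2), each lies in a heavy cell. Since $\mu<1$, they lie in the same heavy cell. So $w_*\ge2\mu>1$, again a contradiction. ∎

It remains to consider the case in which one projection is a single tile, so that the induction hypothesis gives no information. This is where the additional orders are used.

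**Lemma 5.4:** *It is impossible that $t_A=1$.*

**Proof:** Suppose that $t_A=1$. Then $\nu_{A'}$ consists of the tile $C=A'$, and $A$ is active. Write $t=t_B$, $\nu=\nu_{B'}$, $w=\nu(C)$, and $\mu=\mu_B$. By Lemma 4.5(c), $B_R\subseteq A_R$ and $\mu=Lt/b$, and either $B_R=A_R$ or $\mu=1$. There are no dummy entries.

Let $\ell_u$ and $r_u$ be the least and greatest entries in slot $u$ of the layout of $A$. Since $\mu_A<1$, we have $\ell_u<r_u$.

If $t=1$, then $B$ is active, so $B_R=A_R$ and $B'$ is a tile different from $C$. Both old tiles then receive both $\ell_1$ and $r_1$ in slot 1, contradicting monotonicity. So $t>1$, and Lemma 4.6(b) gives $w<1$ and $t-w\ge1$.

*Case 1: $L$ does not divide $a$.* Since $L$ is prime, $r_u=\ell_{u+1}$ for all $u<L$. For $u<K$, consider the interval between the cells of $C$ in slots $u$ and $u+1$ of the layout of $B$. By monotonicity, it is occupied by the single element $r_u$. Its length is $t-w\ge1$, so $\mu=t-w=1$ and its endpoints are integers. Comparing $u=1$ and $u=2$ shows that $t$ is an integer. This contradicts $1<t=1+w<2$.

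*Case 2: $L$ divides $a$ but not $b$.* Then $\mu=1$, and $t=b/L$ is not an integer. Let $\gamma_u$ be the right endpoint of the cell of $C$ in slot $u$ of the layout of $B$. If $w=0$, then for $u=2,3$ the point $\gamma_u$ separates entries at most $\ell_u$ from entries at least $r_u$, so it is an integer. This is impossible, since $\gamma_3-\gamma_2=t$. Thus $w>0$.

The fractional parts of $\gamma_1,\dots,\gamma_L$ are equally spaced. By Lemma 4.2, there is a triple $T\in\mathcal T$ on which they all lie in $(0.8,1)$. For $u\in T$, the element whose interval contains $\gamma_u$ occupies more than four fifths of the cell of $C$. It also extends into a later cell, so it is at least $r_u$. Hence some tile of $\nu_B$ over $C$ has $u$th entry at least $r_u$ for all $u\in T$.

Under $\nu_A$, the $u$th entry is less than $r_u$ on at least half of the mass over $C$. So some tile of $\nu_A$ has entries less than $r_u$ in at least two positions of $T$. This contradicts Lemma 5.1(b).

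*Case 3: $L$ divides both $a$ and $b$.* In neither layout does an element occupy two slots. Also $b\ge2L$, so $\mu\le\min(1,t/2)$. We first show that
$$\sum_{X<_uC}\nu(X)\le\mu\qquad\text{for }u=1,\dots,L.\tag{3}$$

Let $X\cup E$ be an extended tile of $\nu_B$. We make two observations.

(i) If $X<_uC$ and $E_u\ge\ell_u$, then $\ell_u\in E$. This follows by applying Lemma 4.4(b) with a tile of $\nu_A$ whose $u$th entry is $\ell_u$.

(ii) If $C<_uX$, then $E_u\ge r_u$. Otherwise, Lemma 4.4(b) shows that $E_u$ is an entry of $A$ in slot $u-1$, so $E_u<\ell_u$. The same lemma then shows that every extended tile of $\nu_A$ has $(u-1)$st entry $E_u$, contradicting $\ell_{u-1}<r_{u-1}$.

By (i), inequality (3) holds whenever all entries of $B$ in slot $u$ are at least $\ell_u$. If $B_R=A_R$, this is true for every $u$. Otherwise $\mu=1$ and $t\ge2$, and we verify it by induction on $u$. It is clear for $u=1$. If it holds for $u$, then (3) and $t-w>1$ show that some $X$ with $C<_uX$ occurs in $\nu$. By (ii), slot $u$ of $B$ has an entry that is at least $r_u$. All entries in slot $u+1$ are larger, so they are at least $\ell_{u+1}$. This proves (3).

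Let $i$ be the origin of $C$, and let $i_1$ be the least origin that occurs in $\nu$. Suppose first that $i\ne i_1$. Some order puts $i_1$ before $i$, so (3) and Lemma 4.6(c) give $\mu=1$ and $t\ge2$. By Lemma 4.6(c) again, some origin $i_2\notin\{i,i_1\}$ occurs in $\nu$. An order that puts both $i_1$ and $i_2$ before $i$ contradicts (3).

Suppose finally that $i=i_1$. Let $w^-$ and $w^+$ be the total masses of the tiles of origin $i$ that come before and after $C$ in $\lhd$. Then $w^-+w^+=1-w$. Applying (3) to $u=K+1$ and $u=K+2$ gives
$$t-1+w^-\le\mu\le t/2,\qquad t-1+w^+\le\mu\le t/2.$$
Adding these gives $t\le1+w$. Since $t-w\ge1$, equality holds throughout. So $w=t-1>0$ and $\mu=t/2<1$. Hence $B_R=A_R$, and slot $u$ contains just $\ell_u$ and $r_u$.

The mass after $C$ in the order $<$ is $t-1+w^+=t/2$. So in the layout of $B$, the cell of $C$ lies in the first half of each slot. Thus a tile of $\nu_B$ over $C$ has $u$th entry $\ell_u$ for every $u\le K$. For any triple in $\mathcal T$, some tile of $\nu_A$ has entry $r_u$ in at least two of its positions. This contradicts Lemma 5.1(b). ∎

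Lemmas 5.2–5.4 complete the induction. This proves Proposition 4.3, and hence Theorem 3.2(a).

## 6 Conclusion

We have given a quantitative form of Halpern's characterization of weighted regret-based likelihood. The covering axiom is needed up to multiplicity $N^{(1/2+o(1))N}$, and the worst-case number of measures is $2^N-2^{N^{1/2+o(1)}}$. By Lemma 2.2, the latter is also the maximum width of a monotone XOS function on $N$ items. Since the example in Theorem 3.2(a) is unweighted, some lower probabilities need $(1-o(1))2^N$ measures, whether or not weights are allowed in the representation.

A small gap remains in the second-order term: our bounds on $\log(2^N-W(N))$ differ by a factor of $O(\sqrt{\log N\log\log N})$. The constants in the construction are also large, and its separations rely on very small differences in cost. It would be interesting to know how many measures are needed if a fixed error in the likelihoods is allowed.
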